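# Sharp Identification from Coarse Data Is Local for Networks of Bounded Pathwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

When nothing is assumed about the mechanism that makes data incomplete, the most one can learn is the sharp identified set: the parameters under which some mechanism produces the observed distribution. This set is the large-sample target of Jaeger's AIM algorithm. It is defined by a coupling problem whose size is exponential in the number $d$ of variables. We prove a local-to-global theorem for it. We consider discrete Bayesian networks of bounded degree and pathwidth, with table entries bounded away from zero, and mechanisms that act locally in the graph but may be non-ignorable. For every $\varepsilon>0$ there is a $k$, independent of $d$, with the following property. A network that is compatible with the data on all connected sets of at most $k$ variables is *exactly* compatible with the whole data distribution, once every entry is additionally deleted with probability $\varepsilon$. Among minor-closed graph classes restricted to degree at most $\Delta\ge3$, this holds if and only if the pathwidth is bounded. For Markov chains, exponential $\psi$-mixing of the observations can replace all structural conditions on the mechanism. For fixed $\varepsilon$ we obtain a linear-time procedure that uses $O(\log d)$ records. Its confidence set is valid under every mechanism. Under local mechanisms it lies inside the sharp identified set of the $\varepsilon$-deleted data.

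**Keywords:** coarse data, missing not at random, partial identification, Bayesian networks, pathwidth, percolation

## 1. Introduction

### 1.1 Learning without a Model for the Mechanism

The EM algorithm is justified when data is coarsened at random. Jaeger (2022) studies likelihood inference without this assumption. His AIM algorithm searches for a parameter together with a completion of the data that fits the parameter as closely as possible. In the large-sample limit the optimal parameters are those for which a perfect fit exists. They form the *sharp identified set*.

This theory concerns a fixed state space. For a network with many variables two obstacles arise. The first is computational: completions are distributions on an exponentially large space. Jaeger asks whether AIM could work with sufficient statistics instead, and conjectures that it cannot. The second is statistical: with many variables the records tend to be pairwise incompatible, and then the AIM and EM objectives coincide (Example 1).

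Both obstacles would disappear if it were enough to complete the data on a few variables at a time. Such local tests are always valid. The question is how much they miss. Completions chosen on overlapping sets need not agree, and a parameter may be refuted by an exponentially rare event involving all the variables.

### 1.2 Bounds and Couplings: a Brief Survey

Compatibility of a distribution with set-valued data is characterized by one inequality for every event (Dempster, 1967; Artstein, 1983). Galichon and Henry (2011) check such systems by combinatorial optimization, in time polynomial in the size of the state space. Using only some of the inequalities gives outer bounds. Examples are bounds on individual probabilities (Manski, 2003), interval estimates for network tables (Ramoni and Sebastiani, 2001), and the subnetwork bounds of Sheng (2020) for network formation games.

A second line of work obtains point identification from graphical restrictions on the mechanism (Mohan et al., 2013; Nabi et al., 2020). A third allows an arbitrary mechanism on a fraction of the records, and determines rates and computational limits for means, covariances and regression (Ma et al., 2024; Verchand et al., 2026). Our aim is to recover the identified set of the given data distribution, whatever its size.

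Compatibility includes stochastic domination as a special case. Liggett et al. (1997) give local sufficient conditions for domination by product measures, and Liggett and Steif (2006) give exact criteria under positive correlation assumptions. Joining couplings on long blocks is a basic method of ergodic theory (Ornstein, 1974). It leaves errors at the block boundaries, and long runs of errors can occur. We need an exact coupling whose errors are covered by independent deletions. Combining finite-range approximation with a small independent perturbation is a known strategy in percolation (see, for example, Duminil-Copin et al., 2023). To our knowledge, no earlier result shows that local compatibility tests are complete in the sense below.

### 1.3 Local and Global Compatibility

We measure the loss of information by *thinning*: every entry of the data is deleted independently with probability $\varepsilon$. Our main result, Theorem 4, concerns positive networks and local mechanisms on bounded-degree graphs that do not percolate. It says that a parameter which passes all tests of a fixed size belongs to the sharp identified set of the thinned data. Thus the inequalities that local tests omit, taken together, carry no more information than an $\varepsilon$-fraction of the entries.

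Section 2 introduces completions and thinning. Section 3 states the main theorem, shows that pathwidth determines its scope among minor-closed classes, and gives stronger results for Markov chains. Section 4 derives the learning procedure. All proofs are in Appendix A.

## 2. Completions and the Identified Set

Let $V$ be a set of $d$ vertices. The complete data $X=(X_v)_{v\in V}$ takes values in a finite product space $W=\prod_vW_v$. An observation is a family $Y=(Y_v)$ of sets with $X_v\in Y_v\subseteq W_v$. A missing value is represented by $Y_v=W_v$. We write $m$ for the distribution of $Y$, and a subscript $S$ denotes the marginal on $S\subseteq V$.

**Definition 1**

**a.** *A distribution $P$ on $W$ is a* completion *of $m$ if there is a coupling of $X'\sim P$ and $Y\sim m$ with $X'_v\in Y_v$ for all $v$. The set of completions is $\mathcal C(m)$.*

**b.** *For a model $\{P_\theta\mid\theta\in\Theta\}$, the* sharp identified set *is $\Theta(m)=\{\theta\mid P_\theta\in\mathcal C(m)\}$.*

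**c.** *A* $p$-random set *contains each vertex independently with probability $p$. The* thinned *distribution $m^\varepsilon$ is obtained by replacing $Y_v$ with $W_v$ on an $\varepsilon$-random set that is independent of $Y$.*

We have $\theta\in\Theta(m)$ exactly when some mechanism turns $P_\theta$ into $m$. If $\Theta(m)$ is nonempty, it is therefore the set of global maximizers of the population version of Jaeger's assumption-free likelihood $L_{sat}$.

Thinning is a mild relaxation. The sets $\Theta(m^\varepsilon)$ decrease to $\Theta(m)$ as $\varepsilon\downarrow0$. Whatever $d$ is, $\theta\in\Theta(m^\varepsilon)$ implies that $P_{\theta,S}$ is within total variation distance $\varepsilon|S|$ of $\mathcal C(m_S)$.

**Example 1** *In Example 2 of Jaeger (2022), $A$ and $B$ are independent binary variables with $P(A=t)=0.5$ and $P(B=t)=0.2$. The observations $(t,?)$, $(t,t)$, $(f,t)$, $(f,f)$ have probabilities $0.45$, $0.05$, $0.1$, $0.4$. Take $d$ independent copies with separate parameters. Every completion gives $(f,t)$ and $(f,f)$ their observed probabilities. So $\Theta(m)$ contains only the true parameter, and $\Theta(m^\varepsilon)$ determines each of its coordinates up to $O(\varepsilon)$.*

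*Among $N$ records, two agree on all copies of $A$ with probability at most $N^22^{-d}$. Otherwise the records are pairwise incompatible, and by Theorem 6 of Jaeger (2022) the AIM and EM objectives are equal. If $N\to\infty$ with $N=o(2^{d/2})$, their estimate of each $P(B=t)$ tends to the wrong value $3/11$.*

**Example 2** *Let the model consist of independent bits with a common mean $p$. We observe $Y_t=\{1\}$ if $Z_t=1$, and a missing value otherwise. Here $Z$ is a stationary binary Markov chain with $P(1\mid0)=0.1$ and $P(1\mid1)=0.6$. Single variables only show that $p\ge0.2$. Runs of $j$ observed ones show that $p^j\ge0.2\cdot0.6^{j-1}$. Conversely, a sequential coupling shows that every $p\ge0.6$ is compatible. So the sharp lower bound tends to $0.6$ as $d\to\infty$, and tests must extend beyond the families of the network.*

## 3. Locality

### 3.1 Networks without Percolation

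**Definition 2** *Let $G$ be a graph on $V$, and $0<\alpha\le1/2$.*

**a.** *An* $\alpha$-network *on $G$ is a Bayesian network in which the parents of each vertex are among its neighbors in $G$, and all table entries are at least $\alpha$.*

**b.** *The distribution $m$ is* $\alpha$-local *on $G$ if there is an $\alpha$-network $Z$ on $G$ with the following property: given $Z$, the $Y_v$ are independent, and the distribution of $Y_v$ depends only on the values of $Z$ at $v$ and its neighbors.*

The variables $Z_v$ may contain the complete data, latent causes of missingness, and missingness indicators. The distributions of $Y_v$ given $Z$ are unrestricted, so a variable may censor itself deterministically. Mechanisms of range $r$ are covered by passing to the graph $G^r$, which joins vertices at distance at most $r$. Locality is a condition on the data distribution only. The definition of $\Theta(m)$ still ranges over all mechanisms.

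**Definition 3** *Let $\mathcal G$ be a class of finite graphs of bounded degree.*

**a.** Identification is local *on $\mathcal G$ if for all $\alpha$ and $\varepsilon\in(0,1)$ there is a $k$ such that, for all $G\in\mathcal G$, all $\alpha$-networks $P$ on $G$, and all $\alpha$-local $m$ on $G$,*
$$P_S\in\mathcal C(m_S)\text{ for all connected }S\text{ with }|S|\le k\quad\Longrightarrow\quad P\in\mathcal C(m^\varepsilon).\tag{1}$$

**b.** *Let $\Gamma_a(v)$ be the component of $v$ after an $a$-random set of vertices is deleted. It is empty if $v$ is deleted. The class is* non-percolating *if for every $a\in(0,1)$*
$$\chi(a):=\sup_{G\in\mathcal G,\ v}E|\Gamma_a(v)|<\infty .$$

**Theorem 4** *Identification is local on every non-percolating class of graphs of bounded degree.*

The conclusion of (1) is exact. Some mechanism turns $P$ into precisely the distribution $m^\varepsilon$, including all its exponentially small probabilities. The dependence in $P$ and $m$ may be strong, since $\alpha$ is arbitrary.

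With the encoding of Example 2, the theorem also applies to stochastic domination between binary $\alpha$-networks on these graphs. Domination on small connected sets implies global domination, after each $1$ of the smaller field is independently changed to $0$ with probability $\varepsilon$.

Recall that a graph has *pathwidth* at most $w$ if there is a sequence of vertex sets (bags) of size at most $w+1$ such that each edge lies in a bag, and each vertex lies in a nonempty run of consecutive bags. Dynamic Bayesian networks with bounded slices and bounded lag have bounded pathwidth.

**Theorem 5**

**A.** *Graphs of bounded degree and bounded pathwidth are non-percolating.*

**B.** *Identification is not local on complete binary trees, nor on square grids. This remains so if in (1) the distribution $P$ is uniform, the complete data follows an $\alpha$-network, and $S$ ranges over all sets of size at most $k$.*

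**C.** *Let $\mathcal H$ be a class of graphs closed under minors, and let $\Delta\ge3$. Identification is local on the graphs in $\mathcal H$ of degree at most $\Delta$ if and only if $\mathcal H$ has bounded pathwidth.*

Bounded treewidth, which makes inference and the E step tractable, is therefore not sufficient for locality.

### 3.2 Markov Chains

An *$\alpha$-chain* is a Markov chain on $V=\{1,\dots,d\}$ whose initial and transition probabilities are at least $\alpha$. It need not be homogeneous.

For $\rho<1$, we call $m$ *$(\rho,g_0)$-mixing* if, for all $t$ and all $g\ge g_0$, the joint probabilities of $(Y_{\le t},Y_{>t+g})$ lie between $1-\rho^g$ and $1+\rho^g$ times the product of their marginals. This is exponential $\psi$-mixing.

**Theorem 6** *Let $P$ be an $\alpha$-chain and $\varepsilon\in(0,1)$. Implication (1) holds on the path in each of the following cases.*

**A.** *$m$ is a hidden Markov distribution whose hidden process is an $\alpha$-chain, and $k\ge C/\varepsilon$. Here $C$ depends only on $\alpha$.*

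**B.** *$m$ is $(\rho,g_0)$-mixing, and $k\ge\exp(C\log^2(2/\varepsilon))$. Here $C$ depends only on $\alpha,\rho,g_0$.*

In part B the mechanism may depend on the entire past and future of the complete data. The only condition is on the observed process.

## 4. The Local Completion Procedure

Fix a directed acyclic graph whose edges lie in $G$, and let $\Theta$ be any set of $\alpha$-networks with this structure. Let $k$ be the size in (1) for the thinning rate $\varepsilon/2$, and put $\tau=(\alpha\varepsilon/2)^k/4$.

The procedure uses approximate marginals $\tilde P_{\theta,S}$. They are obtained by rounding all tables to a fixed finite grid of tables with entries at least $\alpha$, and making the tables uniform at distance $R$ or more from $S$. The proof shows that $R$ and the grid can be chosen independently of $d$ so that the total variation error is at most $\tau$.

> **Algorithm 1: The local completion procedure**
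>
> 1. For each connected $S$ with $|S|\le k$, compute the empirical distribution $\hat m_S$ of $Y_S$.
> 2. Let $\hat\Theta$ consist of all $\theta\in\Theta$ such that, for every such $S$, the marginal $\tilde P_{\theta,S}$ is within total variation distance $2\tau$ of $\mathcal C(\hat m_S)$.

Each test in step 2 is a linear program whose size does not depend on $d$.

**Theorem 7** *Let $\mathcal G$ be non-percolating and $G\in\mathcal G$. There is a constant $C=C(\mathcal G,\alpha,\varepsilon)$ such that the following holds for $\beta\le1/2$ and $N\ge C\log(d/\beta)$ independent records from $m$.*

**A.** *For every $m$, with probability at least $1-\beta$, we have $\Theta(m)\subseteq\hat\Theta$.*

**B.** *If $m$ is $\alpha$-local on $G$, then with probability at least $1-\beta$*
$$\Theta(m)\subseteq\hat\Theta\subseteq\Theta(m^\varepsilon).\tag{2}$$
*The same holds for $\alpha$-chains and $(\rho,g_0)$-mixing $m$, with $k$ and $C$ depending also on $\rho,g_0$.*

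**C.** *Suppose that $G$ is given with a path decomposition of bounded width, and that $\Theta$ contains all tables with entries at least $\alpha$. For fixed $\varepsilon$, $O(Nd)$ operations suffice to find an element of $\hat\Theta$ or show that there is none. They also suffice to compute the minimum and maximum over $\hat\Theta$ of every table entry to within $\varepsilon$.*

The inclusion (2) is an optimality statement. Consider any confidence procedure with coverage $1-\beta$ under all mechanisms. Give it unlimited time and any number of thinned records. Each $\theta\in\Theta(m^\varepsilon)$ could have generated these records exactly, so the procedure must retain $\theta$ with probability at least $1-\beta$. In this sense, counts on small sets from $O(\log d)$ records are as informative as arbitrarily many records that have lost an $\varepsilon$-fraction of their entries.

Some condition on $m$ is needed in part B, as a standard birthday argument shows.

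**Example 3** *Let $X$ consist of fair bits, let the mask be independent of $X$, and let $P$ describe independent bits with mean $3/4$. If bits are masked independently with probability $1/2$, then $P\in\mathcal C(m)$.*

*Now draw the mask from a fixed list of $M=\lceil e^{d/200}\rceil$ masks, each leaving at least $d/3$ bits visible. Let $A$ contain the strings in which, for some listed mask, at most $5/8$ of the visible bits are ones. Then $P(A)\le Me^{-d/96}\to0$. For $\varepsilon=1/10$, all completions of a thinned record lie in $A$ with probability tending to one. Hence $P\notin\mathcal C(m^\varepsilon)$ for large $d$.*

*If the list is random, the distributions of $N$ records in the two scenarios differ in total variation by at most $N^2/M+Ne^{-d/18}$. So achieving (2) for all $m$, with $\beta\le1/3$, requires exponentially many records.*

## 5. Conclusion

For positive networks of bounded degree and pathwidth with local mechanisms, the sharp identified set is determined up to thinning by marginals of bounded order. We have not addressed Jaeger's conjecture about the imputation step itself. We have shown that in this setting the set which AIM is designed to find can be approximated from local counts, with no global completion and no local optima.

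The dependence on $\varepsilon$ is the main limitation. Even for hidden Markov data our sample bound carries a factor $\exp(O(\varepsilon^{-1}\log(2/\varepsilon)))$, and the general constants are much larger. Absorbing dropout is covered by the validity guarantee, but in general not by the sharpness guarantee. We also leave open which graph classes, beyond the minor-closed ones, have local identification.

## Appendix A. Proofs

Write $m\preceq m'$ if there is a coupling with $Y_v\supseteq Y'_v$ for all $v$. We identify a distribution on $W$ with a distribution of singletons, so that $P\in\mathcal C(m)$ means $m\preceq P$. Write $m\preceq_\varepsilon m'$ for $m^\varepsilon\preceq m'$, where rates above one are read as one.

By gluing couplings, $\preceq$ is transitive. It is preserved by taking marginals and by thinning both sides. Hence
$$m\preceq_am'\preceq_bm''\quad\Longrightarrow\quad m\preceq_{a+b}m''.\tag{3}$$

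Two positive distributions are *$\eta$-close* if their log-ratio changes by at most $\eta$ when one coordinate is changed. A distribution is *$r$-dependent* if its restrictions to any two sets at distance greater than $r$ are independent.

In Lemmas 8–12, $\mathcal G$ is non-percolating with degrees at most $\Delta$, and all constants are uniform over $G\in\mathcal G$. We use Harris's inequality, which says that decreasing events are positively correlated. We also use the BK inequality, which bounds the probability that increasing events occur disjointly by the product of their probabilities (van den Berg and Kesten, 1985).

**Lemma 8**

**a.** *For each $a\in(0,1)$ there is $c>0$ with $Ee^{c|\Gamma_a(v)|}\le2$.*

**b.** *For all $a,r$ there is $a'\in(0,a]$ such that an $a'$-random set can be coupled with an $a$-random set containing its $r$-neighborhood. The class $\{G^r\mid G\in\mathcal G\}$ is non-percolating.*

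**c.** *For each $\delta>0$ there are $K$ and subsets $\operatorname{sep}(A)\subseteq A$, for all $A\subseteq V$, such that $|\operatorname{sep}(A)|\le\delta|A|$ and all components of $A\setminus\operatorname{sep}(A)$ have size at most $K$. The map $\operatorname{sep}$ acts separately on the components of $A$. Whether $v\in\operatorname{sep}(A)$ depends only on the part of $A$ within distance $K$ of $v$.*

**Proof a.** This is the tree-graph bound of Aizenman and Newman (1984). If $n$ given vertices lie in $\Gamma_a(v)$, they are joined to $v$ by a tree. The tree consists of $2n-1$ possibly trivial paths, arranged in one of $(2n-3)!!$ binary shapes. Directed away from $v$ and without their first vertices, these paths are disjoint. With $\chi_*=\chi(a)/(1-a)\ge1$, the BK inequality gives
$$E|\Gamma_a(v)|^n\le(2n-3)!!\,\chi_*^{2n-1}\le n!\,(2\chi_*^2)^n .$$
Take $c=1/(4\chi_*^2)$.

**b.** Put $b=(\Delta+1)^r$. For each ordered pair $(u,v)$ at distance at most $r$, toss an independent coin with success probability $a/b$. Let $D$ contain the $u$ for which all coins $(u,\cdot)$ succeed. Let $D'$ contain the $v$ for which some coin $(\cdot,v)$ succeeds. Then $D'$ contains the $r$-neighborhood of $D$.

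Both sets have independent coordinates, with probabilities at least $a'=(a/b)^b$ and at most $a$, respectively. Shrink $D$ and enlarge $D'$ to obtain these rates exactly. Every $G^r$-component of $V\setminus D'$ lies in a $G$-component of $V\setminus D$, which proves the second claim.

**c.** A ball of radius $R$ has at most $\chi(a)(1-a)^{-R-1}$ vertices. Taking $a$ small, we find an $R$ for which all such balls have fewer than $(1+\delta)^R$ vertices. Fix a coloring of $V$ with a bounded number of colors, such that vertices of equal color are more than $2R$ apart.

Start from $A$ and process the colors in turn. Each remaining vertex of the current color considers balls around itself in the graph induced by the remaining vertices. It takes the least $j<R$ for which the sphere of radius $j+1$ has at most $\delta$ times as many vertices as the ball of radius $j$. Such a $j$ exists by the choice of $R$. The sphere is put into $\operatorname{sep}(A)$, and both sphere and ball are removed.

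The removed balls are disjoint, and they are the components of $A\setminus\operatorname{sep}(A)$. There are boundedly many rounds, each of range $2R$. This gives all the claims. ■

The next lemma shows that rare large components have little influence, even when they carry exponentially large weights. The induction follows the method of Dobrushin (1996).

**Lemma 9** *For all $a,\eta>0$ there are $\delta>0$ and $k$ with the following property. Delete vertices independently with probabilities $a_v\ge a$. Let the connected sets $C$ have weights $0\le w(C)\le e^{\delta|C|}$, with $w(C)=1$ for $|C|\le k$. For $\Lambda\subseteq V$ put*
$$\Xi(\Lambda)=E\prod_Cw(C),$$
*where $C$ ranges over the components of the retained part of $\Lambda$. Then $\Xi(\Lambda)>0$, and $|\log\Xi(\Lambda)-\log\Xi(\Lambda\setminus v)|\le\eta$ for all $v\in\Lambda$.*

**Proof** Take $c$ from Lemma 8a. We may assume $\eta\le1$ and $(\Delta+1)\eta\le c/4$. Put $\delta=c/4$, and choose $k$ with $2e^{-ck/2}\le\eta/2$. We use induction on $|\Lambda|$, starting from $\Xi(\emptyset)=1$.

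Let $\Gamma$ be the retained component of $v$ in $\Lambda$. The products for $\Lambda$ and $\Lambda\setminus v$ agree unless $|\Gamma|>k$. The event $\Gamma=C$ depends only on the set $\bar C$ consisting of $C$ and its neighbors. On this event, each of the two products is a number in $[0,e^{\delta|C|}]$ times the product for $\Lambda\setminus\bar C$. By induction, $\Xi(\Lambda\setminus\bar C)\le e^{\eta(\Delta+1)|C|}\,\Xi(\Lambda\setminus v)$. Therefore
$$\left|\frac{\Xi(\Lambda)}{\Xi(\Lambda\setminus v)}-1\right|\le E\big[e^{c|\Gamma|/2};\,|\Gamma|>k\big]\le2e^{-ck/2}\le\eta/2 .$$
This proves both assertions. ■

Distributions that are $\eta$-close can be almost mutually singular. The next lemma shows that they can still be transformed into each other by sparse independent edits.

**Lemma 10** *There is $L=L(\mathcal G,\alpha)$ such that, if $Q$ is $\eta$-close to an $\alpha$-network $P$, then $Q\preceq_{L\eta}P$ and $P\preceq_{L\eta}Q$.*

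**Proof** We construct a flow along single-coordinate changes and turn it into a jump process. The flow uses canonical paths (Jerrum and Sinclair, 1989), with orderings of small cutwidth as in Berger et al. (2005). The jump process is a discrete form of the argument of Moser (1965).

Number the vertices in topological order, and write the table of $u$ as
$$\theta_u=\tfrac\alpha2\,\mathrm{unif}(W_u)+\big(1-\tfrac\alpha2\big)\theta'_u .\tag{4}$$
All entries of $\theta'_u$ are at least $\alpha/2$. We say that $u$ is *reset* when the first component is used. Take $c$ from Lemma 8a for $a_0=\alpha^2/2$. We may assume $\eta\le c/16$, because the claim is trivial when $L\eta\ge1$.

*Step 1: a symmetric pair.* Fix $v$ and values $x_{<v}$, and let $P'=P(\cdot\mid x_{<v})$. Reset each $u>v$ independently with probability $\alpha/2$. Let $C$ be the component of $v$ in the graph induced by $v$ and the non-reset vertices $u>v$. Generate $X$ and $X'$ in topological order:

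- At $v$, make two independent draws from $\theta_v$.
- At $u\in C\setminus v$, make two independent draws from $\theta'_u$, each given its own parent values.
- At a reset vertex, make one common uniform draw.
- At any other vertex, make one common draw from $\theta'_u$. This is possible because it has no parent in $C$.

Both $X$ and $X'$ have distribution $P'$, and they agree outside $C$. The joint probabilities $p(x,x',C)$ are symmetric in $x,x'$. The value $X'_v$ is independent of $X$ and the resets.

Given $X$, the resets are independent. Their probabilities are $\alpha/(2|W_u|\theta_u(X_u\mid X_{\mathrm{pa}(u)}))$, which is at least $a_0$ because $|W_u|\le1/\alpha$. So, given $X$ and $X'_v$, the set $C$ is stochastically contained in $\Gamma_{a_0}(v)$ conditioned on $v$ being retained. This conditioning costs a factor of at most two. Using $s\le(2/c)e^{cs/2}$, we get
$$E[e^{\eta|C|}\mid X,X'_v]\le1+8\eta/c,\qquad E[e^{c|C|/2};\,u\in C\mid X]\le b(u,v),\tag{5}$$
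where $b(u,v)=2E[e^{c|\Gamma_{a_0}(u)|/2};\,v\in\Gamma_{a_0}(u)]$. Moreover $\sum_vb(u,v)\le8/c$.

*Step 2: conditional probabilities.* Define $\varphi$ by $Q(s\mid x_{<v})=(1+\varphi(s))P(s\mid x_{<v})$ for $s\in W_v$. Then $E\varphi(X_v)=0$. With $h=\log(Q/P)$, the function $1+\varphi(s)$ is proportional to $g(s)=E[e^{h(X)}\mid X_v=s]$.

Condition on $X_v=s$ and $X'_v=s'$. Since $h(X')\le h(X)+\eta|C|$, (5) gives $g(s')\le(1+8\eta/c)g(s)$. Hence $|\varphi|\le8\eta/c\le1/2$.

*Step 3: the flow.* Apply Lemma 8c with $\delta$ so small that $(4/\alpha^2)^{\Delta\delta}\le e^{c/2}$. Order each $C$ by listing $\operatorname{sep}(C)$ first, and then the remaining components one after another. Every initial segment is joined to the rest of $C$ by at most $\Delta(\delta|C|+K)$ edges.

For each triple $(x,x',C)$, send the amount $p(x,x',C)(\varphi(x_v)-\varphi(x'_v))_+$ from $x$ to $x'$, switching the coordinates of $C$ in this order. By symmetry of $p$ and independence of $X'_v$ from $X$, the net outflow at $x$ is
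$$\sum_{x',C}p(x,x',C)\big(\varphi(x_v)-\varphi(x'_v)\big)=P'(x)\varphi(x_v).\tag{6}$$

Fix $C$ and $u\in C$. Let $(y,y')$ result from $(x,x')$ by exchanging the coordinates that precede $u$ in the order of $C$. This map is a bijection, and $y$ is the state of the path just before $u$ is switched.

The values in $C$ enter $p(x,x',C)$ only through two table entries for each vertex of $C$. The product of these two entries lies in $[\alpha^2/4,1]$. It is unchanged by the exchange, unless the vertex has a parent in $C$ on the other side of the cut. Therefore
$$p(x,x',C)\le(4/\alpha^2)^{\Delta K}e^{c|C|/2}\,p(y,y',C).$$
Sum over $y'$ and $C\ni u$, and use (5). The total flow that leaves $y$ by a change of coordinate $u$ is at most $L_1\eta\,b(u,v)P'(y)$, for a constant $L_1$.

*Step 4: the process.* Let $Q_v(x)=Q(x_{\le v})P(x_{>v}\mid x_{\le v})$, so that $Q_d=Q$ and $Q_0=P$. Given $x_{<v}$, the distributions $Q_v$ and $Q_{v-1}$ become $(1+\varphi)P'$ and $P'$.

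For $s\in[0,1]$ put $\mu_s=(1+(1-s)\varphi)P'\ge P'/2$. At time $s$, let the state jump from $y$ along each flow edge at a rate equal to the flow divided by $\mu_s(y)$. By (6), $\mu_s$ solves the forward equation. So this stage transforms $Q_v$ into $Q_{v-1}$. Coordinate $u$ changes at rate at most $2L_1\eta\,b(u,v)$, whatever the state.

We can therefore generate the jumps by accepting or rejecting the rings of independent Poisson clocks with these rates. The clocks are independent of the initial state. Run the stages $v=d,\dots,1$. The clock of $u$ has total intensity at most $16L_1\eta/c$, and only coordinates whose clocks ring can change. This proves $Q\preceq_{L\eta}P$.

For the converse, use the flow for $-\varphi$, the distributions $(1+s\varphi)P'$, and the stages in increasing order. ■

**Lemma 11** *For all $\alpha,\eta$ there is $r$ such that every $\alpha$-network $P$ is $\eta$-close to an $r$-dependent distribution $Q$.*

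**Proof** For $D\subseteq V$, let $P^D$ be the network with uniform tables at the vertices of $D$. Then $P^D/P=\prod_{v\in D}f_v$, where
$$f_v(x)=\frac1{|W_v|\,\theta_v(x_v\mid x_{\mathrm{pa}(v)})}\in[\alpha,1/\alpha].$$
Fix small $a,\eta'>0$. Take $\delta,k$ from Lemma 9 for $a\alpha$ and $\eta'$. Take $\operatorname{sep}$ from Lemma 8c for $\delta/\log(1/\alpha)$.

Let $D_0$ be an $a$-random set. Form $D$ by adding $\operatorname{sep}(C)$ for each component $C$ of $V\setminus D_0$ with $|C|>k$. Put $Q=E\,P^D$. Membership in $D$ is determined by $D_0$ within bounded distance, and the components of $V\setminus D$ have bounded size. So $Q$ is generated by functions of bounded range from independent variables, and is $r$-dependent for a constant $r$.

Absorbing the factors $f_v$ with $v\in D_0$ into the deletion probabilities gives
$$\frac{Q(x)}{P(x)}=\Xi_x(V)\prod_v\big(1-a+af_v(x)\big).$$
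Here $\Xi_x$ has deletion probabilities $af_v/(1-a+af_v)\ge a\alpha$. Its weights are $1$ for $|C|\le k$, and $\prod_{v\in\operatorname{sep}(C)}f_v\le e^{\delta|C|}$ otherwise.

The coordinate $x_u$ affects $f_v$ only for $v$ in the set $U$ consisting of $u$ and its neighbors. So $\Xi_x(V\setminus U)$ does not depend on $x_u$. By Lemma 9, changing $x_u$ changes $\log(Q/P)$ by at most
$$(\Delta+1)\Big(2\eta'+\log\frac{1-a+a/\alpha}{1-a}\Big).$$
This is at most $\eta$ when $a$ and $\eta'$ are small. ■

**Lemma 12** *For all $r$ and $\gamma,\varepsilon,\eta\in(0,1)$ there is $k$ with the following property. Let $m$ and $Q$ be $r$-dependent, and let all single-coordinate conditional probabilities of $Q$ be at least $\gamma$. Suppose $m_S\preceq Q_S$ for all $S$ that are connected in $G^r$ and have $|S|\le k$. Then $m^\varepsilon$ has a completion that is $\eta$-close to $Q$.*

**Proof** We work in $G^r$, which is allowed by Lemma 8b. Take $\delta,k_0$ from Lemma 9 for $\varepsilon$ and $\eta/2$. Take $K$ and $\operatorname{sep}$ from Lemma 8c for $\delta/\log(1/\gamma)$. Put $k=\max(k_0,K)$.

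We first choose a completion $\mu_C$ of $m_C$ for each connected $C$. If $|C|\le k$, take $\mu_C=Q_C$. Otherwise, complete each component $S$ of $C\setminus\operatorname{sep}(C)$ to $Q_S$, using only $Y_S$ and fresh randomness. These components are independent under both $m$ and $Q$, so the result has exactly the distribution $Q_{C\setminus\operatorname{sep}(C)}$. On $\operatorname{sep}(C)$ choose arbitrary elements of the observed sets. Then
$$w_x(C):=\mu_C(x_C)/Q_C(x_C)\le\gamma^{-|\operatorname{sep}(C)|}\le e^{\delta|C|}.$$

Now delete an $\varepsilon$-random set. Complete each retained component $C$ separately to $\mu_C$. Draw the deleted coordinates from their conditional distribution under $Q$. The retained components are again independent under $m$ and $Q$. So this completion $\mu$ of $m^\varepsilon$ satisfies $\mu(x)=Q(x)\,\Xi_x(V)$, where $\Xi_x$ has the weights $w_x$. Since $\Xi_x(V\setminus u)$ does not depend on $x_u$, Lemma 9 shows that $\mu$ is $\eta$-close to $Q$. ■

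**Proof of Theorem 4** Put $\varepsilon'=\varepsilon/5$. Take $a'\le\varepsilon'$ from Lemma 8b for the rate $\varepsilon'$ and radius one. Choose $\eta<1$ with $2L\eta\le a'$.

Let $Z$ be the network underlying $m$. By Lemma 11 there are distributions $Q$ and $Z^\circ$ of bounded dependence range that are $\eta$-close to $P$ and $Z$, respectively. Let $m^\circ$ be generated from $Z^\circ$ by the conditional distributions that generate $m$ from $Z$. Choose a constant $r$ such that $Q$ and $m^\circ$ are $r$-dependent.

By Lemma 10, $P\preceq_{\varepsilon'}Q$. By the same lemma, each of $Z$ and $Z^\circ$ can be transformed into the other by edits on an $a'$-random set independent of the starting field. Generate both observations with the same additional randomness. They then agree outside the neighborhood of the edited set. By Lemma 8b,
$$m\preceq_{\varepsilon'}m^\circ\qquad\text{and}\qquad m^\circ\preceq_{\varepsilon'}m .$$

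The single-coordinate conditional probabilities of $P$ are at least $\alpha^{\Delta+1}$. Those of $Q$ are therefore at least $\gamma=\alpha^{\Delta+1}/e$. Take $k_1$ from Lemma 12 for $r,\gamma,\varepsilon',\eta$, and put $k=rk_1$.

Assume the premise of (1). A $G^r$-connected set $S$ with $|S|\le k_1$ is contained in a $G$-connected set of size at most $k$. Hence
$$m^\circ_S\preceq_{\varepsilon'}m_S\preceq P_S\preceq_{\varepsilon'}Q_S .$$
So Lemma 12 applies to the $r$-dependent distribution $(m^\circ)^{2\varepsilon'}$. It gives a $\mu$ that is $\eta$-close to $Q$, with $m^\circ\preceq_{3\varepsilon'}\mu$. This $\mu$ is $2\eta$-close to $P$, so $\mu\preceq_{\varepsilon'}P$ by Lemma 10. Altogether
$$m\preceq_{\varepsilon'}m^\circ\preceq_{3\varepsilon'}\mu\preceq_{\varepsilon'}P,$$
and (3) gives $P\in\mathcal C(m^\varepsilon)$. ■

**Proof of Theorem 5**

**A.** Fix $a$ and the degree bound $\Delta$. We use induction on the pathwidth $w$; for $w=0$ there are no edges. We may assume that $G$ is connected.

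Let $\pi_1,\dots,\pi_n$ be a shortest path between a vertex of the first bag and a vertex of the last bag. It meets every bag. So the graph $G'$ obtained by removing it has pathwidth at most $w-1$. By induction and Lemma 8a, the retained component of any vertex in $G'$ has mean size at most a constant $\chi'$. It has size at least $s$ with probability at most $2e^{-cs}$.

A *link from $l$ to $l'$*, where $l<l'$, is a retained path in $G'$ from a neighbor of $\pi_l$ to a neighbor of $\pi_{l'}$. Since $\pi$ is a shortest path, the link has at least $l'-l-1$ vertices. It *spans* the positions strictly between $l$ and $l'$. If $i<t<j$, the vertex $\pi_t$ is deleted, and no link spans $t$, then $\pi_i$ and $\pi_j$ are not connected.

Let $R=j-i$ and $s=\lceil\sqrt R\rceil$. Call a link *short* if it has at most $s$ vertices. Any other link that spans a position in $(i,j)$ starts at some $l<j$ and has at least $\max(s,i-l)$ vertices. By a union bound, such a link exists with probability $O(Re^{-cs})$.

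Let $B_t$ be the event that $\pi_t$ is deleted and no short link spans $t$. Choose $n_0$ with $\sum_{q>n_0}2\Delta e^{-cq}\le1/2$. With probability at least $1/2$, no link starting before $t-n_0$ spans $t$. With probability at least $a^{1+\Delta n_0}$, the vertex $\pi_t$ and all neighbors in $G'$ of $\pi_{t-n_0},\dots,\pi_{t-1}$ are deleted. By Harris's inequality, $B_t$ has probability at least $p=a^{1+\Delta n_0}/2$.

The event $B_t$ depends only on vertices within distance $2s$ of $\pi_t$. Positions spaced $5s$ apart therefore give independent events. So $\pi_i$ and $\pi_j$ are connected with probability at most
$$O(Re^{-cs})+(1-p)^{\lfloor(R-1)/(5s)\rfloor}.$$
This is summable in $R$. The expected number of vertices of $\pi$ connected to $\pi_i$ is thus at most a constant $\chi''$.

Finally, split any retained simple path that meets $\pi$ at its first and last vertex on $\pi$. The BK inequality gives $E|\Gamma_a(v)|\le\chi'+(1+\Delta\chi')^2\chi''$.

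**B.** We use the argument of Peierls (1936). Let $o$ be the root of the tree or the center of the grid. Let $F$ be the set of leaves or the boundary of the grid, at distance greater than $k$ from $o$. There are at most $6^j$ minimal sets of $j$ edges that separate $o$ from $F$. In the tree they correspond to rooted subtrees with $j-1$ vertices, and in the grid to dual circuits around $o$.

Give every edge $uv$ a number $D$ of slots. Each slot has fair bits $z_u^0,z_u^1,z_v^0,z_v^1$. The two bits of the pair $(z_u^0,z_v^1)$ agree with probability $3/4$, and so do those of $(z_u^1,z_v^0)$. All these pairs are independent.

Let $X_v^s$ be the vector of all bits at $v$ with superscript $s$. Define
$$Y_o=\{X_o^1\},\qquad Y_v=\{X_v^0\}\ \text{ for }v\in F,\qquad Y_v=\{X_v^0,X_v^1\}\ \text{ otherwise}.$$
The variables $Z_v=(X_v^0,X_v^1)$ form an $\alpha$-network with $\alpha=4^{-8D}$, so $m$ is $\alpha$-local. For fixed $\sigma\in\{0,1\}^V$, the field $X^\sigma=(X_v^{\sigma_v})$ is also an $\alpha$-network. When $\sigma$ is the indicator of $o$, it can serve as the complete data.

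Let $P$ be uniform and $|S|\le k$. Set $\sigma=1$ on the component of $o$ in $S$, if there is one, and $\sigma=0$ elsewhere. This component does not meet $F$, so $X^\sigma_v\in Y_v$ on $S$. The vector $X^\sigma_S$ contains at most one bit of each pair, and is therefore uniform. Hence $P_S\in\mathcal C(m_S)$.

Call an edge *marked* in a configuration if its endpoints agree in at least $5D/8$ slots. Under $P$, edges are marked independently with probability at most $e^{-D/32}$. Call $uv$ *weak* if it is unmarked in $(X_u^0,X_v^1)$ or in $(X_u^1,X_v^0)$. Edges are weak independently with probability at most $2e^{-D/32}$. Call an edge *exposed* if thinning deletes one of its endpoints. Any $i$ edges contain a matching of size at least $i/8$, so they are all exposed with probability at most $(2\varepsilon)^{i/8}$.

Suppose that $X'\sim P$ completes the thinned data. Choose $\sigma$ with $\sigma_o=1$, with $\sigma=0$ on $F$, and with $X'_v=X_v^{\sigma_v}$ at all retained vertices. The edges with $\sigma_u\ne\sigma_v$ contain a minimal separating set. Each of its edges is marked in $X'$, weak, or exposed, so at least a third of them are of one type. With $\zeta=\max(2e^{-D/32},(2\varepsilon)^{1/8})<1$, a union bound gives
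$$1\le\sum_{j\ge1}6^j\cdot3\cdot2^j\,\zeta^{j/3}.$$
This is false for a large $D$ and a small $\varepsilon$, neither depending on $k$.

**C.** If the pathwidth is bounded, apply part A and Theorem 4. For the converse we use the theorem of Robertson and Seymour (1983): for every forest, the graphs without that forest as a minor have bounded pathwidth. A minor-closed class of unbounded pathwidth thus contains all binary trees, and part B applies. ■

**Proof of Theorem 6**

**A.** Let $n=\lfloor k/2\rfloor$. Divide the edges of the path into consecutive groups of $n$, with fewer than $n$ edges left over. Cut one uniformly chosen edge in each group, independently. The resulting blocks $B$ have at most $2n$ vertices. Put $\tilde P=E\bigotimes_BP_B$ and $\tilde m=E\bigotimes_Bm_B$. The premise of (1) gives $\tilde m\preceq\tilde P$.

By the Markov property,
$$\frac{\tilde P(x)}{P(x)}=\prod_{\text{groups }J}\ \frac1n\sum_{t\in J}\frac{P(x_{t+1})}{P(x_{t+1}\mid x_t)} .$$
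Each summand lies in $[\alpha,1/\alpha]$, and each coordinate occurs in at most two of them. So $\tilde P$ is $2/(\alpha^2n)$-close to $P$.

The same computation applies to the hidden chain $Z$ and its cut version $\tilde Z$, which emits $\tilde m$. An edit of $Z_t$ affects only $Y_t$. With $a=2L/(\alpha^2n)$, Lemma 10 gives $m\preceq_a\tilde m\preceq\tilde P\preceq_aP$. Now use (3).

**B.** For an $\alpha$-chain,
$$\big|P(x_{t+g+1}\mid x_t)/P(x_{t+g+1})-1\big|\le(1-\alpha)^{g+1}/\alpha .$$
After enlarging $\rho$ and $g_0$, we may therefore assume that $P$ is also $(\rho,g_0)$-mixing. Thinning and restriction to intervals preserve mixing.

We claim that there is $c>0$ such that the following holds for all large $n$. If $m_I\preceq P_I$ for all intervals of length at most $n$, then $m_I\preceq_{\varepsilon(n)}P_I$ for all intervals of length at most $3n/2$, where $\varepsilon(n)=\exp(-c\sqrt{\log n})$.

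Let $n<|I|\le3n/2$. Put $g=\lfloor\sqrt{\log n}\rfloor$ and $a=\exp(-\frac12\sqrt{\log n})$. The first $n$ and the last $n$ positions of $I$ overlap in at least $n/2$ positions. Choose $\lfloor n/(2g)\rfloor$ disjoint gaps of length $g$ in the overlap.

For a gap $S$, the two parts of $I\setminus S$ have length at most $n$. Complete them separately to their marginals under $P$. By the mixing of $m$ and $P$, the resulting distribution $\nu_S$ satisfies $|\nu_S/P_{I\setminus S}-1|\le3\rho^g\le1$.

Thin at rate $a$. If some gap is deleted entirely, use the first such gap $S$, and fill it from $P_I(\cdot\mid x_{I\setminus S})$. Conditionally on $S$, the density with respect to $P_I$ is within $3\rho^g$ of one.

Otherwise use the first gap, and fill it with arbitrary elements of the observed sets. Single-coordinate conditional probabilities of $P_I$ are at least $\alpha^2$, so the density is then at most $2\alpha^{-2g}$. Since $a^g\ge n^{-1/2}$, this case has probability at most $\exp(-\sqrt n/(4g))$.

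We obtain a completion $\mu$ of $m_I^a$ with
$$|\mu/P_I-1|\le\eta:=3\rho^g+2\alpha^{-2g}e^{-\sqrt n/(4g)} .$$
For large $n$ we have $\eta\le4\rho^g\le1/2$, so $\mu$ is $3\eta$-close to the $\alpha$-chain $P_I$. Lemma 10 gives $m_I\preceq_{a+3L\eta}P_I$, which proves the claim.

Apply the claim successively with $n_0=k$ and $n_{j+1}=\lfloor3n_j/2\rfloor$, each time to the data thinned so far. Since $n_j\ge(4/3)^jk$, the total thinning rate is at most
$$\sum_j\varepsilon(n_j)\le e^{-\frac c2\sqrt{\log k}}\sum_je^{-\frac c2\sqrt{j\log(4/3)}} .$$
The last series converges, so the bound is at most $\varepsilon$ for the stated $k$. ■

**Proof of Theorem 7** We first justify the approximate marginals. Couple $P_\theta$ with its truncation at distance $R$ from $S$, using the same resets (4). The two agree on $S$ unless a component of non-reset vertices meets $S$ and has at least $R$ vertices. By Lemma 8a this has probability at most $2ke^{-cR}$, which is at most $\tau/2$ for a constant $R$. After truncation only boundedly many tables matter. A sufficiently fine grid therefore adds an error of at most $\tau/2$. We take its mesh to be at most $\varepsilon$.

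There are $O(d)$ connected sets of size at most $k$, and each $Y_S$ takes boundedly many values. By Hoeffding's inequality, with probability at least $1-\beta$ all $\hat m_S$ are within total variation distance $\tau$ of $m_S$. Assume this event. Applying the same completion kernel to both distributions shows that each element of $\mathcal C(m_S)$ is within $\tau$ of $\mathcal C(\hat m_S)$, and conversely.

**A.** If $\theta\in\Theta(m)$, then $P_{\theta,S}\in\mathcal C(m_S)$ for all $S$. So $\tilde P_{\theta,S}$ is within $2\tau$ of $\mathcal C(\hat m_S)$.

**B.** Let $\theta\in\hat\Theta$ and put $a=\varepsilon/2$. For each tested $S$ there is $\mu\in\mathcal C(m_S)$ within $4\tau=(a\alpha)^k$ of $P_{\theta,S}$. Since $P_{\theta,S}\ge\alpha^k$, we have $\mu\le(1+a^k)P_{\theta,S}$. Hence $(1-a^{|S|})\mu\le P_{\theta,S}$.

Thinning at rate $a$ deletes all of $S$ with probability $a^{|S|}$. In that case draw the completion from $(P_{\theta,S}-(1-a^{|S|})\mu)/a^{|S|}$. Otherwise complete to $\mu$. This shows that $P_{\theta,S}\in\mathcal C(m^a_S)$.

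The distribution $m^a$ is again $\alpha$-local, respectively mixing. Theorem 4, respectively Theorem 6B, gives $m^a\preceq_aP_\theta$. Hence $\theta\in\Theta(m^\varepsilon)$.

**C.** Membership in $\hat\Theta$ is a system of $O(d)$ constraints on the rounded tables. These range over finite sets of bounded size. Each constraint involves only a ball of radius $R+k$, and can be tabulated with a bounded number of operations.

Replace each bag of the path decomposition by its $(R+k)$-neighborhood. The new bags have bounded size, each vertex still lies in consecutive bags, and each constraint lies within a bag. A forward and a backward pass of dynamic programming find a solution if one exists. They also list, for every vertex, the rounded tables that occur in some solution. This takes $O(d)$ operations, and computing the counts takes $O(Nd)$. ■
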